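# A FIRST-ORDER PROOF OF RESTRICTED STRONG CONVEXITY FOR SEMI-DISCRETE OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual energy of semi-discrete optimal transport loses curvature when a Laguerre cell is empty. Anonymous (2026) showed that it still satisfies an explicit restricted strong-convexity inequality on bounded sets of potentials, and deduced an $O(1/T)$ rate for stochastic gradient descent. That proof imports a transport variance inequality, converts it to a Hessian bound, integrates along segments, and adds a construction for empty cells. We give a one-page proof without these steps. It compares the two endpoint slopes of a log-concave function and integrates one scalar inequality. The only tool beyond elementary analysis is Prékopa's theorem, whose one-paragraph proof is included. The resulting constant is never worse than the original, has no explicit dependence on the dimension, and requires no continuity of the density. We also recover the original Hessian bound, smoothness constant, and convergence rate.

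## 1 INTRODUCTION

Semi-discrete optimal transport divides a continuous source into $k$ cells of prescribed masses. The cells are determined by a vector of potentials that minimizes a convex energy $E$. Stochastic gradient descent (SGD) reduces the energy error at rate $O(1/T)$ if the gradient at each iterate points firmly enough away from the minimizer $h^*$. This property is called restricted strong convexity (RSC).

The main theorem of Anonymous (2026, Theorem 4.5) makes it explicit. In the notation of Section 2, every centered $h$ with $\operatorname{osc}(h)\le D$ satisfies

$$\langle\nabla E(h),h-h^*\rangle\ge a_D\|h-h^*\|^2,\qquad a_D=\frac{\nu_{\min}}{(d+1)\kappa A+R_0+D},$$

where $\kappa=f_{\max}/f_{\min}\ge1$. We prove this from first principles, with $2$ in place of $(d+1)\kappa$.

**Curvature of the dual energy.** The earlier proofs of such inequalities that we know all estimate a second derivative. Kitagawa et al. (2019) differentiate the cell masses and apply a Cheeger inequality. Delalande & Mérigot (2023) smooth the potentials and apply the Brascamp–Lieb inequality, and Letrouit & Mérigot (2026) streamline that approach. Delalande (2022) adds entropic regularization and bounds the regularized Hessian by the Prékopa–Leindler inequality. Each route needs a regularity theorem or an approximation argument to reach the unregularized energy.

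**First derivatives at the endpoints.** From Delalande & Mérigot (2023) and Delalande (2022) we take the idea of weighting the source by $e^{-\phi/\tau}$, where $\phi$ is the convex potential. We use log-concavity only through its tangent inequality, a form due to Cordero-Erausquin & Klartag (2015, Theorem 8) in the theory of moment measures. The new step is a pointwise inequality that turns the tangent inequalities at two potentials directly into RSC. First derivatives exist at every potential, so we need no smoothing and no separate case for empty cells.

**Contributions.**

- **A short proof of the RSC theorem.** Proposition 4.2 bounds the variance of the difference of any two potential vectors. Taking one of them to be $h^*$ gives Theorem 4.3.
- **A stronger statement.** The factor $(d+1)\kappa$ becomes $2$, and the Hölder assumption on the density is dropped.
- **The accompanying guarantees.** We recover the smoothness constant, Hessian bound, and SGD rate of Anonymous (2026) without loss (Proposition 4.1, Corollary 4.4, and Theorem 3.1).

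Section 2 fixes notation, and Section 3 states the SGD guarantee. Section 4 proves the geometric estimates, and Section 5 compares the proofs. The complete proof of the main theorem consists of Section 2, Sections 4.2–4.3, and Appendix A.1.

## 2 SEMI-DISCRETE OPTIMAL TRANSPORT

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. The source $\mu=f\,dx$ is a probability measure on $\Omega$, with $f$ measurable and $0<f_{\min}\le f\le f_{\max}<\infty$. The sites $y_1,\dots,y_k\in\mathbb R^d$ are distinct, with $k\ge2$. Their weights $\nu_i\ge\nu_{\min}>0$ sum to one.

**The energy and its gradient.** For $h\in\mathbb R^k$, the envelope and the quadratic-cost dual energy are

$$\phi_h(x)=\max_i\{\langle x,y_i\rangle+h_i\},\qquad E(h)=\int_\Omega\phi_h\,d\mu-\langle\nu,h\rangle. \tag{1}$$

As a maximum of linear functions, $\phi_h(x)$ is jointly convex in $(x,h)$. Let $I_h(x)$ be the smallest maximizing index, and let $p_i(h)=\mu(I_h=i)$ be the mass of cell $i$. The maximizer is unique outside finitely many hyperplanes, so

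$$\frac{d}{d\theta}\Big|_{\theta=0}\phi_{h+\theta v}(x)=v_{I_h(x)}\qquad\text{for almost every }x. \tag{2}$$

The difference quotients are bounded by $\|v\|_\infty$, which permits differentiation under the integral. In particular, $\nabla E(h)=p(h)-\nu$.

A *shift* $h\mapsto h+c\mathbf 1$ preserves $I_h$, $E(h)$, and $\operatorname{osc}(h):=\max_ih_i-\min_ih_i$. Let $\Pi$ be the orthogonal projection onto $H_0=\mathbf 1^\perp$. Up to an additive constant, $E(h)$ is at least $\max_ih_i-\langle\nu,h\rangle\ge\nu_{\min}\operatorname{osc}(h)$. Hence $E$ has a minimizer $h^*\in H_0$, and $p(h^*)=\nu$. Its uniqueness will follow from Theorem 4.3.

**Constants.** Fix any $y_0\in\mathbb R^d$. Put $D_X=\operatorname{diam}\Omega$, $R_X=\max_{x\in\Omega}\|x\|$, $D_Y=\max_{i,j}\|y_i-y_j\|$, and $R_Y=\max_i\|y_i-y_0\|$. Set

$$\kappa=\frac{f_{\max}}{f_{\min}},\qquad A=e\kappa D_XR_Y,\qquad R_0=R_XD_Y. \tag{3}$$

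These are the constants $A$ and $R_0$ of Anonymous (2026). For a probability vector $p$, write $\operatorname{Var}_p(v)=\min_c\sum_ip_i(v_i-c)^2$.

**Log-concavity.** A function $F\ge0$ is log-concave if $F((1-\theta)z+\theta z')\ge F(z)^{1-\theta}F(z')^\theta$ for all $z,z'$ and $0<\theta<1$. Appendix A.1 proves the following classical fact.

**Lemma 2.2** (Prékopa, 1973)**.** *If $F:\mathbb R^n\times\mathbb R^d\to[0,\infty)$ is a bounded, log-concave Borel function with bounded support, then $z\mapsto\int F(z,x)\,dx$ is log-concave.*

## 3 STOCHASTIC GRADIENT DESCENT AND CONVERGENCE

### 3.1 Conditions and algorithm

Fix $h_0\in H_0$ and $C\ge\max\{\|h^*\|_\infty,\|h_0\|_\infty\}$. The rate requires constants $0<a\le\beta$ such that the following hold for all $h\in H_0$ with $\operatorname{osc}(h)\le2C$.

(A1) **Co-coercivity.** $\|\nabla E(h)\|^2\le\beta\langle\nabla E(h),h-h^*\rangle$.

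(A2) **Restricted strong convexity.** $\langle\nabla E(h),h-h^*\rangle\ge a\|h-h^*\|^2$.

A convex function with $\beta$-Lipschitz gradient satisfies (A1) (Nesterov, 2004, Theorem 2.1.5), so this condition covers the smoothness hypothesis of Anonymous (2026). Section 4 verifies both conditions directly.

Algorithm 1 of that paper draws fresh independent samples $X_{t,1},\dots,X_{t,B}\sim\mu$ at step $t$. With $e_i$ denoting the coordinate vectors, it sets

$$G_t=\frac1B\sum_{b=1}^Be_{I_{h_t}(X_{t,b})}-\nu,\qquad h_{t+1}=\Pi\operatorname{clip}_{[-C,C]^k}(h_t-\eta_tG_t),\qquad\eta_t=\frac2{a(t+s)}. \tag{4}$$

Its output $\bar h_T$ is the average of $h_0,\dots,h_{T-1}$ with weights proportional to $t+s-1$.

### 3.2 Convergence rate

**Theorem 3.1** (Anonymous, 2026, Theorem 3.3)**.** *Suppose (A1)–(A2) hold, $s\ge4\beta/a$, and $U_0\ge\mathbb E\|h_0-h^*\|^2$. Then for every $T\ge1$,*

$$\mathbb E[E(\bar h_T)-E(h^*)]\le\frac{2a(s-1)(s-2)U_0}{T(T+2s-3)}+\frac8{aB(T+2s-3)}. \tag{5}$$

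Given (A1)–(A2), this is the standard weighted telescoping argument of Lacoste-Julien et al. (2012) and Stich (2019). It appears in Appendix A.2 for completeness, and we claim no novelty for it.

## 4 EXPLICIT ESTIMATES FROM FIRST DERIVATIVES

### 4.1 Smoothness

We use the slab estimate of Anonymous (2026). One application of Cauchy–Schwarz replaces the mollification used there.

**Proposition 4.1** (Co-coercivity)**.** *Under Assumption 2.1, let $A_\Omega$ be the supremum of the $(d-1)$-dimensional areas of hyperplane sections of $\Omega$, with $A_\Omega=1$ if $d=1$. Put $c_{ij}=f_{\max}A_\Omega/\|y_i-y_j\|$. For all $g,h\in\mathbb R^k$,*

$$\|p(h)-p(g)\|^2\le\beta\langle p(h)-p(g),h-g\rangle,\qquad\beta=2\max_i\sum_{j\ne i}c_{ij}. \tag{6}$$

*In particular, (A1) holds and $\nabla E$ is $\beta$-Lipschitz.*

*Proof.* Let $u=h-g$, $v=p(h)-p(g)$, and $m_{ij}=\mu(I_g=i,\ I_h=j)$ for $i\ne j$. The points counted by $m_{ij}$ lie in the slab $g_j-g_i\le\langle x,y_i-y_j\rangle\le h_j-h_i$. Thus $m_{ij}\le c_{ij}\max\{u_j-u_i,0\}$. With all sums taken over pairs satisfying $u_j>u_i$, we have $\langle v,z\rangle=\sum m_{ij}(z_j-z_i)$ for every $z\in\mathbb R^k$. Therefore

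$$\|v\|^4\le\Big(\sum\frac{m_{ij}^2}{c_{ij}}\Big)\Big(\sum c_{ij}(v_j-v_i)^2\Big)\le\langle v,u\rangle\,\beta\|v\|^2.$$

The last step uses $(v_j-v_i)^2\le2v_i^2+2v_j^2$ and the fact that each unordered pair occurs at most once. □

### 4.2 A variance inequality for arbitrary potentials

The next proposition is the core of the paper. It places no condition on the cells of either potential.

**Proposition 4.2** (Two-point variance inequality)**.** *Under Assumption 2.1, for all $g,h\in\mathbb R^k$,*

$$\operatorname{Var}_{p(g)}(h-g)\le\big(2A+\operatorname{osc}(h-g)\big)\,\langle p(h)-p(g),h-g\rangle. \tag{7}$$

*Proof.* **Step 1: normalization.** Translating all sites by $-y_0$ preserves the cells, so assume $y_0=0$. Set $\tau=2D_XR_Y$. Each envelope is $R_Y$-Lipschitz, so its range on $\Omega$ is an interval of length at most $\tau/2$. Write $\rho_g=e^{-\phi_g/\tau}$ and $\rho_h=e^{-\phi_h/\tau}$.

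Shifting $g$ or $h$ does not affect (7). Shift $h$ so that $\int_\Omega\rho_g\,dx=\int_\Omega\rho_h\,dx$. By the intermediate value theorem, the two envelopes now agree at some $x_0\in\Omega$, so their ranges overlap. A common shift puts both ranges inside $[-\tau,0]$ and keeps the integrals equal. Thus

$$1\le\rho_g,\rho_h\le e\quad\text{on }\Omega. \tag{8}$$

Put $u=h-g$, $M=\operatorname{osc}(u)$, $w=\phi_h-\phi_g$, $I=I_g$, and $J=I_h$. Testing each maximum in (1) with the other one's maximizing index gives

$$u_I\le w\le u_J\quad\text{on }\Omega. \tag{9}$$

At $x_0$ this shows $\min_iu_i\le0\le\max_iu_i$. Hence $|u_i|\le M$ for all $i$.

**Step 2: two slopes.** The function $(\theta,x)\mapsto\phi_{g+\theta u}(x)$ is convex on $[0,1]\times\Omega$. By Lemma 2.2,

$$Z(\theta)=\int_\Omega e^{-\phi_{g+\theta u}/\tau}\,dx$$

is log-concave on $[0,1]$. Since $Z(0)=Z(1)$, it follows that $Z'(0)\ge0\ge Z'(1)$. By (2), this says

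$$\int_\Omega u_I\rho_g\,dx\le0\le\int_\Omega u_J\rho_h\,dx. \tag{10}$$

**Step 3: a pointwise inequality.** We have $w=\tau(\log\rho_g-\log\rho_h)$, and the logarithm is increasing and $1$-Lipschitz on $[1,e]$. So (8) gives

$$\tau(\rho_g-\rho_h)w\ge w^2,\qquad\tau(e-\rho_g)\ge\tau(1-\log\rho_g)\ge-w.$$

Define $Q=\tau[(e-\rho_h)u_J-(e-\rho_g)u_I]$. Replacing $u_J$ by its lower bound $w$ and regrouping, we get

$$Q\ge\tau(\rho_g-\rho_h)w+\tau(e-\rho_g)(w-u_I)\ge w^2-w(w-u_I)=wu_I. \tag{11}$$

Both terms after the first inequality are nonnegative, so also $Q\ge0$. By (9), (11), and $|u_I|\le M$,

$$u_I^2=wu_I-u_I(w-u_I)\le Q+M(u_J-u_I). \tag{12}$$

**Step 4: integration.** Using $Q\ge0$, then (10), then $u_J-u_I\ge0$, we obtain

$$\int_\Omega Q\,d\mu\le f_{\max}\int_\Omega Q\,dx\le e\tau f_{\max}\int_\Omega(u_J-u_I)\,dx\le e\kappa\tau\int_\Omega(u_J-u_I)\,d\mu.$$

Under $\mu$, the indices $I$ and $J$ have laws $p(g)$ and $p(h)$. Integrating (12) therefore gives

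$$\operatorname{Var}_{p(g)}(u)\le\int_\Omega u_I^2\,d\mu\le(e\kappa\tau+M)\,\langle p(h)-p(g),u\rangle. \tag{13}$$

Since $e\kappa\tau=2A$, this is (7). □

### 4.3 Restricted strong convexity

**Theorem 4.3** (Explicit RSC constant)**.** *Under Assumption 2.1, $\|h^*\|_\infty\le\operatorname{osc}(h^*)\le R_0$. For every $D>0$ and every $h\in H_0$ with $\operatorname{osc}(h)\le D$,*

$$\langle\nabla E(h),h-h^*\rangle\ge a_D^\sharp\|h-h^*\|^2,\qquad a_D^\sharp=\frac{\nu_{\min}}{2A+R_0+D}\ge a_D. \tag{14}$$

*Proof.* Every cell of $h^*$ has positive mass. Choosing $x$ in cell $j$ gives $h_i^*-h_j^*\le\langle x,y_j-y_i\rangle\le R_0$. Since $h^*$ is centered, the first claim follows.

Now $u=h-h^*$ satisfies $\operatorname{osc}(u)\le R_0+D$. Because $u\in H_0$,

$$\operatorname{Var}_\nu(u)\ge\nu_{\min}\min_c\|u-c\mathbf 1\|^2=\nu_{\min}\|u\|^2.$$

Apply Proposition 4.2 with $g=h^*$, for which $p(g)=\nu$. Finally, $a_D^\sharp\ge a_D$ because $(d+1)\kappa\ge2$. □

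Theorem 3.1 therefore applies with any $C\ge\max\{R_0,\|h_0\|_\infty\}$, with $\beta$ from (6), and with any $0<a\le\min\{a^\sharp_{2C},\beta\}$. This range includes the original choice $a=\min\{a_{2C},\beta\}$.

### 4.4 The Hessian bound as a consequence

The eigenvalue estimate from which Anonymous (2026, Proposition 4.2) starts also follows from our argument, with the same constant.

**Corollary 4.4** (Hessian lower bound)**.** *Under Assumption 2.1, suppose that $p$ is differentiable at $g$. Then*

$$\nabla^2E(g)\succeq A^{-1}\big(\operatorname{diag}p(g)-p(g)p(g)^\top\big).$$

*In particular, $v^\top\nabla^2E(g)v\ge A^{-1}\min_ip_i(g)\,\|v\|^2$ for $v\in H_0$.*

*Proof.* In deriving (13), the value of $\tau$ served only to fit the ranges of both envelopes into an interval of length $\tau$. By (9) and $\min u\le0\le\max u$, both ranges lie in

$$[\min_\Omega\phi_g+\min u,\ \max_\Omega\phi_g+\max u].$$

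So (13) also holds with $\tau=D_XR_Y+M$. This value can be fixed before the normalization, since $M$ is invariant under shifts.

Take $h=g+\varepsilon v$, divide (13) by $\varepsilon^2$, and let $\varepsilon\downarrow0$. Then $M\to0$ and $e\kappa\tau\to A$, so $\operatorname{Var}_{p(g)}(v)\le A\,v^\top\nabla^2E(g)v$. This is the matrix inequality. The last claim follows as in Theorem 4.3. □

The original statement assumes a Hölder continuous density and positive cell masses. Under those assumptions $p$ is differentiable (Kitagawa et al., 2019), so the corollary contains it.

## 5 COMPARISON OF PROOFS AND CONSTANTS

### 5.1 Which steps are removed?

Table 1 lists the components of the original RSC proof and what replaces each of them.

| Component | Anonymous (2026) | This paper |
|---|---|---|
| Variance inequality | Cited from Letrouit & Mérigot (2026), who reduce to convex potentials, smooth them, and estimate a second variation | Proved from the signs of $Z'(0)$ and $Z'(1)$ |
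| Differentiability of cell masses | Cited from Kitagawa et al. (2019) for Hölder densities | Not used |
| Hessian bound along a segment | Integrated using a homothety bound on cell masses, at a cost of $(d+1)\kappa$ | Not used |
| Empty cells | Planes are raised to the envelope, and two estimates are recombined | Covered by the term $M(u_J-u_I)$ in (12) |

Table 1: Components of the two RSC proofs.

### 5.2 How much do the constants change?

The constants $a_D^\sharp$ and $a_D$ coincide when $d=1$ and $\kappa=1$. Otherwise $a_D^\sharp$ is strictly larger. For a uniform source in dimension $128$, the term $129A$ in the denominator becomes $2A$.

For large $D$, little further improvement is possible. Suppose $D>R_0$ and $\nu_i=\nu_{\min}$, and take $h=h^*-(D-R_0)\Pi e_i$. Then $\operatorname{osc}(h)\le D$, and

$$\langle\nabla E(h),h-h^*\rangle\le(D-R_0)\nu_{\min},\qquad\|h-h^*\|^2=(1-1/k)(D-R_0)^2.$$

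No valid RSC constant can therefore exceed $\frac{k}{k-1}\,\nu_{\min}/(D-R_0)$.

## 6 CONCLUSION AND LIMITATIONS

Restricted strong convexity of the semi-discrete dual energy follows from two endpoint slopes and the scalar inequality (12). The argument treats all potentials alike and improves the constant used to set SGD step sizes.

It still relies on a convex source domain, two-sided density bounds, and scores that are affine in $x$. We do not claim that the coefficient $2A$ is optimal. We ran no experiments, and the Monte Carlo-guided steps of Anonymous (2026) remain outside the guarantee.

## REFERENCES

Anonymous. Stochastic gradient descent for semi-discrete optimal transport. Submission to ICLR 2027, 2026.

Sergey G. Bobkov and Michel Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

Lénaïc Chizat, Alex Delalande, and Tomas Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

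Dario Cordero-Erausquin and Bo'az Klartag. Moment measures. *Journal of Functional Analysis*, 268(12):3834–3866, 2015. arXiv:1304.0630.

Alex Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In *AISTATS*, 2022. arXiv:2110.12678.

Alex Delalande and Quentin Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172(17):3321–3357, 2023. arXiv:2103.05934.

Ferdinand Genans, Antoine Godichon-Baggioni, François-Xavier Vialard, and Olivier Wintenberger. Stochastic optimization in semi-discrete optimal transport: Convergence analysis and minimax rate. In *NeurIPS*, 2025. arXiv:2510.25287.

Bang-Xian Han and Zhuo-Nan Zhu. Stability of Kantorovich potentials via heat kernel regularization. arXiv:2609.39213, 2026.

Richard Holley and Daniel Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

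Jun Kitagawa, Quentin Mérigot, and Boris Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 21(9):2603–2651, 2019.

Simon Lacoste-Julien, Mark Schmidt, and Francis Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

Cyril Letrouit and Tudor Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.

Cyril Letrouit and Quentin Mérigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908v3, 2026.

Bernard Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

Octave Mischler and Dario Trevisan. Quantitative stability in optimal transport for general power costs. *ESAIM: Control, Optimisation and Calculus of Variations*, 32:57, 2026.

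Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.

Sebastian U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 2.2

This is the classical level-set argument. By Fubini's theorem we may integrate out one coordinate at a time, so assume $d=1$. Let $G(z)=\int F(z,x)\,dx$. Fix $z_0,z_1$ and $0<\theta<1$, and assume $G(z_0),G(z_1)>0$, since otherwise there is nothing to prove. Put $z_\theta=(1-\theta)z_0+\theta z_1$, $m_j=\sup_xF(z_j,x)$ for $j=0,1$, and $m_\theta=m_0^{1-\theta}m_1^\theta$. For $0<\lambda<1$, the sets

$$K_j=\{x:F(z_j,x)>\lambda m_j\},\qquad j\in\{0,\theta,1\},$$

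are bounded intervals, and $K_0,K_1$ are nonempty. Log-concavity gives $K_\theta\supseteq(1-\theta)K_0+\theta K_1$, so the lengths satisfy $|K_\theta|\ge(1-\theta)|K_0|+\theta|K_1|$. Integrating over $\lambda\in(0,1)$ and applying the arithmetic–geometric mean inequality gives

$$\frac{G(z_\theta)}{m_\theta}\ge(1-\theta)\frac{G(z_0)}{m_0}+\theta\frac{G(z_1)}{m_1}\ge\frac{G(z_0)^{1-\theta}G(z_1)^\theta}{m_\theta}.\qquad\square$$

### A.2 Proof of Theorem 3.1

We follow Anonymous (2026, Appendix A.5).

**One step.** Clipping and $\Pi$ are nonexpansive, and both fix $h^*$. Every iterate is centered and has oscillation at most $2C$, so (A1)–(A2) apply to it. Given the past, $G_t+\nu$ is an average of $B$ independent unit vectors with mean $p(h_t)$. Hence $G_t$ has conditional mean $\nabla E(h_t)$ and conditional second moment at most $\|\nabla E(h_t)\|^2+1/B$.

Write

$$r_t=\mathbb E\|h_t-h^*\|^2,\qquad\Delta_t=\mathbb E[E(h_t)-E(h^*)],\qquad\gamma_t=\mathbb E\langle\nabla E(h_t),h_t-h^*\rangle.$$

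Condition (A2) gives $\gamma_t\ge ar_t$, and convexity gives $\gamma_t\ge\Delta_t$. Expanding the square and using (A1) with $\eta_t\le1/(2\beta)$ yields

$$r_{t+1}\le r_t-\tfrac32\eta_t\gamma_t+\frac{\eta_t^2}B\le(1-a\eta_t)r_t-\tfrac12\eta_t\Delta_t+\frac{\eta_t^2}B.$$

**Summation.** Set $n=t+s\ge4$, so that $\eta_t=2/(an)$. Multiplying by $an(n-1)$ and rearranging gives

$$(n-1)\Delta_t\le a(n-1)(n-2)r_t-an(n-1)r_{t+1}+\frac4{aB}.$$

The distance terms telescope, leaving

$$\sum_{t=0}^{T-1}(t+s-1)\Delta_t\le a(s-1)(s-2)U_0+\frac{4T}{aB}.$$

The weights sum to $T(T+2s-3)/2$. Dividing by this sum and applying Jensen's inequality to $E$ proves (5). □

## B DETAILED RELATED WORK

**Variance inequalities.** The closest earlier statement to Proposition 4.2 is Theorem 2.1 of Delalande & Mérigot (2023). It bounds a target-weighted variance for conjugates of Brenier potentials, with a dimension-dependent constant. Theorem 2.1 of Letrouit & Mérigot (2026) allows arbitrary potentials and has a dimension-free constant. It controls $\operatorname{Var}_\mu(\phi_h-\phi_g)$, which does not detect how far the plane of an empty cell lies below the envelope. The same is true of the sharp $W_2$ bounds on source potentials in OpenAI (2026) and Letrouit & Manole (2026).

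**Regularized energies.** Mischler & Trevisan (2026) and Chizat et al. (2024) develop the entropic method of Delalande (2022). Han & Zhu (2026) survey a heat-kernel version that applies well beyond Euclidean space. These arguments estimate the second variation of a regularized functional.

**Classical ingredients.** Deriving functional inequalities from Prékopa–Leindler is the method of Maurey (1991) and Bobkov & Ledoux (2000). Inequality (10) is the analogue, for a convex domain and finitely many slopes, of the tangent inequality of Cordero-Erausquin & Klartag (2015). Exchanging $dx$ and $d\mu$ on nonnegative integrands, as in Step 4, is the perturbation argument of Holley & Stroock (1987).

**Stochastic optimization.** Genans et al. (2025) proved RSC on a bounded set of potentials and $O(1/T)$ rates for projected SGD. The explicit form of the RSC bound and the algorithm studied here are due to Anonymous (2026).
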